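# Sufficient Reasons for Free Binary Decision Diagrams Are NP-Hard to Approximate within a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Barceló, Monet, Pérez and Subercaseaux compare classes of models by the complexity of explaining their decisions, with free binary decision diagrams (FBDDs) representing tree-based models. Only one of their queries is intractable for FBDDs: finding a minimum sufficient reason, which is NP-hard already for decision trees. For trees, a greedy algorithm comes within a logarithmic factor of the optimum. We show that FBDDs admit no comparable guarantee. There is a constant $\delta>0$ such that approximating the minimum sufficient reason for an FBDD $\mathcal M$ within a factor $|\mathcal M|^\delta$ is NP-hard. This remains true if the explanation returned only has to secure the decision with probability greater than $|\mathcal M|^{-\delta}$ over uniform completions. The approximation bound is optimal up to the value of $\delta$, which is small. Assuming $\mathrm P\neq\mathrm{NP}$, decision trees are therefore strictly more interpretable than FBDDs with respect to approximately minimum explanations.

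## 1 Introduction

A bank decides on loans with a decision tree. To save space, its engineers move to decision diagrams, in which different branches can share their continuations. A customer whose application is refused asks why, and the regulator considers three rules for the reply:

1. *Name a smallest set of answers on the form that forces the refusal.*
2. *Name a set of answers that forces the refusal and is not much larger than necessary.*
3. *Name a set of answers, not much larger than the one in Rule 1, that makes refusal at least 1% likely when the rest of the form is filled in at random.*

A set of answers that forces the decision is called a *sufficient reason* [18]. Barceló et al. [4] proved that following Rule 1 is NP-hard for both decision trees and FBDDs. Their other queries take polynomial time for both classes, so their analysis suggests that the bank lost nothing by changing models.

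With a tree, however, the bank could follow Rules 2 and 3, losing only a logarithmic factor. The positive results of [4] for FBDDs might be expected to extend in the same way. In this paper we prove that they do not, unless $\mathrm P=\mathrm{NP}$.

**Our contributions.** We formalize approximate explanations in Section 2 and state our lower bound in Section 3. For FBDDs, Rules 2 and 3 are NP-hard to follow even when the explanation may exceed the optimum by a fixed power of the size of the model. To our knowledge, no superlogarithmic lower bound had been stated for this class.

The proof addresses two difficulties. First, the standard PCP theorems yield only gaps of the form $n^{o(1)}$ for covering problems of this kind. We work instead with *opening schemes* (Section 4). They give a long witness a name of logarithmic length, and they are binding against an adversary who supplies polynomially many candidates for each symbol of the encoding. Second, the resulting tests read each variable many times, while an FBDD may read it only once. We give each occurrence its own features, chosen through shifts that a short explanation cannot control (Section 5).

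The reduction is deterministic and does not use the PCP theorem. Section 6 discusses earlier work and limitations. The body gives the main ideas, and the appendix contains complete proofs.

## 2 A framework for approximate explanations

**Models and instances.** An *FBDD* $\mathcal M$ over $n$ Boolean features is a rooted directed acyclic graph with leaves labeled $0$ or $1$. Each internal node tests a feature and has one outgoing edge for each value, and no path tests a feature twice. An instance $\mathbf x\in\{0,1\}^n$ determines a path to a leaf, whose label is $\mathcal M(\mathbf x)$. A *decision tree* is an FBDD whose graph is a tree. We write $|\mathcal M|$ for $n$ plus the number of edges.

**Explanations.** A *partial instance* is a vector $\mathbf y\in\{0,1,\bot\}^n$. Its size $\|\mathbf y\|$ is the number of components other than $\bot$, and its *completions* are obtained by filling in the remaining components. We write $\mathrm{acc}(\mathbf y)$ for the fraction of completions that $\mathcal M$ accepts.

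We call $\mathbf y$ a *sufficient reason* for $\mathbf x$ if $\mathbf x$ is a completion of $\mathbf y$ and all completions receive the same label. The least size of a sufficient reason is $\mathrm{msr}(\mathcal M,\mathbf x)$. For $\delta>0$ we consider the following query.

> **Problem:** GapMinimumSufficientReason ($\mathrm{GapMSR}_\delta$)
>
> **Input:** Model $\mathcal M$, instance $\mathbf x$, integer $k\ge1$
>
> **Output:** Yes if $\mathrm{msr}(\mathcal M,\mathbf x)\le k$, No if $\mathrm{msr}(\mathcal M,\mathbf x)>|\mathcal M|^\delta k$, and either answer otherwise

**Comparing classes.** Following [4], and assuming $\mathrm P\neq\mathrm{NP}$, a class is *strictly more c-interpretable* than another with respect to a query if the query takes polynomial time for the first and is NP-hard for the second.

## 3 Main interpretability results

**Theorem 1.** *There is a constant $\delta>0$ for which the following holds. Given an FBDD $\mathcal M$ with $\mathcal M(1^n)=1$ and an integer $k\ge1$, it is NP-hard to distinguish between these cases:*

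- *(Yes) The instance $1^n$ has a sufficient reason of size at most $k$.*
- *(No) Every partial instance $\mathbf y$ with $\|\mathbf y\|\le|\mathcal M|^\delta k$ has $\mathrm{acc}(\mathbf y)\le|\mathcal M|^{-\delta}$.*

Returning the whole instance approximates any nonzero optimum within $n\le|\mathcal M|$, so only the exponent in the approximation factor can be improved. The theorem covers both relaxed rules from the introduction.

**Corollary 2.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm, given an FBDD $\mathcal M$ and a positive instance $\mathbf x$, always finds a partial instance $\mathbf y$ with*
$$\|\mathbf y\|\le|\mathcal M|^\delta\,\mathrm{msr}(\mathcal M,\mathbf x)\qquad\text{and}\qquad \mathrm{acc}(\mathbf y)>|\mathcal M|^{-\delta}.$$

*Proof.* The output would have size at most $|\mathcal M|^\delta k$ in the Yes case, and larger size in the No case. ∎

We also obtain a separation that none of the queries in [4] provides (Table 1).

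**Corollary 3.** *If $\mathrm P\neq\mathrm{NP}$, decision trees are strictly more c-interpretable than FBDDs with respect to $\mathrm{GapMSR}_\delta$, for the constant $\delta$ of Theorem 1.*

*Proof.* Theorem 1 gives hardness for FBDDs. In a tree, associate with each leaf labeled $1-\mathcal M(\mathbf x)$ the set of features on which its path disagrees with $\mathbf x$. A set of features of $\mathbf x$ is sufficient exactly when it meets all these sets. The greedy algorithm [13] therefore has ratio at most $1+\ln|\mathcal M|$. This is at most $|\mathcal M|^\delta$ except for models of bounded size, which we handle by exhaustive search. ∎

| Query | Decision trees | FBDDs |
|---|---|---|
| MinimumChangeRequired [4] | PTIME | PTIME |
| CheckSufficientReason [4] | PTIME | PTIME |
| CountCompletions [4] | PTIME | PTIME |
| MinimumSufficientReason [4] | NP-complete | NP-complete |
| $\mathrm{GapMSR}_\delta$, for small $\delta>0$ | PTIME | **NP-hard** |

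*Table 1: Approximation separates the two classes.*

## 4 Binding a witness with short lists

In our reduction, an explanation pays for a list of candidate symbols at each position of an encoded witness. An honest explanation needs one symbol per position. We must show that polynomially long lists do not help a dishonest one.

### 4.1 Opening schemes

Fix an alphabet $\Gamma$ and a set of positions, called *blocks*. A *list assignment* $S$ gives a set $S_B\subseteq\Gamma$ for every block $B$. It is *$L$-bounded* if $|S_B|\le L$ for all $B$.

A *local system of size $t$* has $t$ variables ranging over $\Gamma$ and at most $t$ constraints, of two kinds. A *table constraint* is a relation on at most three variables, given by its truth table. A *list constraint* requires a specified variable to lie in $S_B$, for a specified block $B$.

**Definition 4.** An *opening scheme* for $\Sigma^\ell$, with bound $L$ and size $t$, consists of an alphabet $\Gamma\supseteq\Sigma$, a set of blocks, a set of *seeds*, and a local system $\Pi_{\omega,i}$ of size $t$ for each seed $\omega$ and each $i\in[\ell]$. Every system has two distinguished variables, its *name* and its *value*. Given $S$ and $\omega$, we say that $\nu\in\Gamma$ *opens to $s\in\Sigma$ at $i$* if $\Pi_{\omega,i}$ has a solution with name $\nu$ and value $s$. We require:

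- **Completeness.** For every $(s_1,\dots,s_\ell)\in\Sigma^\ell$ there is a $1$-bounded $S$ such that, for every seed, some name opens to $s_i$ at $i$ for all $i$.
- **Binding.** For every $L$-bounded $S$ and every $i$, with probability at least $1-1/L$ over a uniform seed, no name opens to two different values at $i$.

We always have $|\Sigma|\le L^{O(1)}$. A scheme is *explicit* if its alphabet, blocks, seeds and systems can be listed in time $L^{O(1)}$.

### 4.2 Two constructions

The first scheme handles long strings. Logarithms are to base two.

**Proposition 5.** *For all sufficiently large $L$ and all $16\le\ell\le L$, there is an explicit opening scheme for $\Sigma^\ell$ with bound $L$ and size $2^{O((\log\log\ell)^2)}$.*

*Proof sketch.* Encode the string as a polynomial in $d=O(\log\ell)$ variables. We show that, on each axis-parallel face, a solution agrees with one of polynomially many polynomials fixed before the seed is drawn. The induction glues together subfaces whose dimension is smaller by a constant factor. It has $O(\log d)$ levels, each multiplying the size of the system by $d^{O(1)}$. Checking the lists at two independent seeds keeps the number of candidates from growing between levels. ∎

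Three applications reduce the length to $(\log\log L)^{o(1)}$. Enumerating strings of this length still takes superpolynomial time, since each symbol has $\Theta(\log L)$ bits. The second scheme removes this last obstacle.

**Proposition 6.** *If $\ell\ge2$ and $\ell2^\ell\le\log L$, there is an explicit opening scheme for $\Sigma^\ell$ with bound $L$ and size $3$.*

*Proof sketch.* Write an error-correcting encoding of $s_i$ on the edges in direction $i$ of the $\ell$-dimensional cube. The name is the product of this weighted adjacency matrix with a random vector. Resampling the vector on one half of the cube isolates direction $i$. The list indexed by the new vector is independent of the old entries on that half, but two different openings would have to predict many of them. ∎

## 5 From opening schemes to decision diagrams

A *monotone formula* is built from variables and constants using And and Or. A set of variables *satisfies* it if making exactly these variables true does. When variables have weights, the weight of a set is their sum.

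We reduce from 3-SAT. By padding, we assume that the input has $m$ variables and at most $m$ clauses, with $m$ larger than a suitable constant.

**Proposition 7.** *From such a 3-CNF formula $\varphi$ one can construct in polynomial time monotone formulas $(\Phi_\omega)_{\omega\in\Omega}$ over common variables, together with positive integer weights and a positive integer $W$, all bounded by $m^{O(1)}$, such that:*

1. *If $\varphi$ is satisfiable, some set of weight at most $W$ satisfies every $\Phi_\omega$.*
2. *Otherwise, every set of weight at most $m^3W$ satisfies $\Phi_\omega$ for at most a $2/m$ fraction of $\omega$.*

*Proof sketch.* The formula asks for a name whose openings satisfy every clause. An opening is itself a solution of a smaller local system, so we can name that solution and repeat. We use Proposition 5 three times and Proposition 6 once. The resulting formulas have constant depth and polynomial size. ∎

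Read-once formulas have small FBDDs, but these formulas are not read-once. Giving each occurrence a separate copy of its variable can destroy the gap: the honest explanation pays for all copies, while a dishonest one pays only for the occurrences it needs.

**Proposition 8.** *From the output of Proposition 7 one can construct in polynomial time an FBDD $\mathcal M$ with $\mathcal M(1^n)=1$ and an integer $k\ge1$ such that:*

1. *If $\varphi$ is satisfiable, then $\mathrm{msr}(\mathcal M,1^n)\le k$.*
2. *Otherwise, every partial instance of size at most $mk$ has $\mathrm{acc}\le9/m$.*

*Proof sketch.* Arrange the copies of a variable in a constant number of cyclic rows. Each occurrence requires one copy from every row, and the diagram first selects an independent shift for each row. Unless an explanation fixes a substantial fraction of the copies, a typical choice of shifts leaves every occurrence unsecured. The shifts are computed from parities of more features than the explanation can afford to fix. ∎

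*Proof of Theorem 1.* Choose a constant $C$ with $|\mathcal M|\le m^C$ in Proposition 8, and let $\delta=1/(2C)$. Then $|\mathcal M|^\delta\le\sqrt m\le m$, and $9/m\le m^{-1/2}\le|\mathcal M|^{-\delta}$. ∎

## 6 Discussion and concluding remarks

**Related work.** The closest result is the NP-completeness theorem of Barceló et al. [4]. Ordyniak et al. [16] study the parameterized complexity of explanations for trees and ordered diagrams. Probabilistic explanations were introduced by Wäldchen et al. [21]. For trees, Arenas et al. [2] prove them hard to compute, and Kozachinskiy [15] proves inapproximability under quasi-polynomial reductions. Polynomial inapproximability is known for circuits and neural networks [5, 21], where even checking a reason is intractable. Theorem 1 holds for a class in which checking and counting are both easy, and its Yes case has an exact sufficient reason.

Proposition 7 concerns minimum monotone satisfying assignments [1, 9]. The PCP of Dinur, Harsha and Kindler [8] gives a gap of $n^{1/(\log\log n)^{O(1)}}$ for that problem; see [12]. Subpolynomial gaps are also known for the related label cut problem [22]. Neither problem has the read-once restriction of FBDDs.

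Several ideas in our proof come from coding and proof checking. Naming a member of a list by a few evaluations follows Sudan, Trevisan and Vadhan [19]. Committing to a proof and opening it locally follows Kilian [14], and the recursion is a form of proof composition [3]. The gluing step adapts the transitivity argument of Raz and Safra [17] to tensor codes, whose testing and local list recovery are studied in [6, 11]. The cancellation in Proposition 6 resembles two-server private information retrieval [7].

**Limitations.** Our exponent $\delta$ is very small, and the constants in the reduction are very large. We do not determine whether FBDDs admit an $n^{1-\varepsilon}$-approximation for some $\varepsilon>0$. Our diagrams use different feature orders on different branches, so the theorem does not cover ordered diagrams. Finally, this is a worst-case result, and diagrams learned from data may be easier to explain.

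## 7 Broader impact

This work is theoretical. It indicates that a requirement to give concise explanations can be feasible for one representation of a classifier and infeasible for another.

# Appendix

Appendix A presents two tools. Appendices B, C, D and E prove Propositions 5, 6, 7 and 8, respectively.

## Appendix A. Expander walks and popular elements

We use the following standard fact, obtained by powering the graphs of [10]; see [20, Chapter 4].

**Fact 9.** *For every perfect square $N$ and $0<\lambda\le1/2$, one can construct in time $\mathrm{poly}(N,1/\lambda)$ a regular multigraph on $N$ vertices, of degree $(1/\lambda)^{O(1)}$, with the following property. A uniform random walk with $T$ vertices stays inside any given set of density at most $\theta$ with probability at most $(\theta+\lambda)^T$.*

The second tool is a Johnson-type bound.

**Lemma 10.** *Let $H$ and $1/\gamma$ be positive integers. Let $(h_r)$ be functions on a finite set, indexed by a random $r$, such that any two distinct elements have the same image with probability at most $(\gamma/(2H))^2$. Let $(S_r)$ be sets of size at most $H$. Then fewer than $2H/\gamma$ elements $x$ satisfy $\Pr_r[h_r(x)\in S_r]\ge\gamma$.*

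*Proof.* Suppose there are $2H/\gamma$ such elements. For each $r$, the number of them mapped into $S_r$ is at most $H$ plus the number of colliding pairs. Taking expectations gives $2H\le H+1/2$, a contradiction. ∎

## Appendix B. Proof of Proposition 5

### B.1 The construction

**Parameters.** Let $d\ge3$ be the least integer with $d^{d-1}\ge\ell$. Then $d=O(\log\ell)$ and $d^d\le\ell^{O(1)}$. Let $q$ be the least power of four with
$$q\ge d^4\qquad\text{and}\qquad N:=q^d\ge\max(L,|\Sigma|).$$
Thus $N=L^{O(1)}$. Let $F=\mathbb F_q$, and let $E$ be its extension field of size $N^{18}$.

Throughout, a *polynomial* has at most $d$ variables and degree less than $d$ in each. By the Schwartz–Zippel lemma, a nonzero polynomial vanishes on at most a fraction $\theta:=q^{-1/2}$ of its domain.

Apply Fact 9 to the vertex set $F^d$, with $\lambda=\theta$ and $T=160d$. There are $N^{O(1)}$ walks $\alpha=(\alpha_1,\dots,\alpha_T)$. For every set $A\subseteq F^d$ of density at most $\theta$,
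$$\Pr_\alpha[\alpha_1,\dots,\alpha_T\in A]\le(2q^{-1/2})^T\le q^{-T/4}=N^{-40}.\tag{1}$$

**Faces.** For $K\subseteq[d]$, a *$K$-face* is obtained from $F^d$ by fixing the coordinates outside $K$. There are $(q+1)^d\le2N$ faces. For a $K$-face $u$, let $\alpha_a|u$ be the point of $u$ that agrees with $\alpha_a$ on $K$. By (1), two distinct polynomials on $u$ agree at all the points $\alpha_a|u$ with probability at most $N^{-40}$.

For each $K$ with $|K|\ge3$, fix a partition $K=X\cup Y\cup Z$ into parts whose sizes differ by at most one. We write points of a $K$-face $u$ as $(x,y,z)$, and use superscripts for projections. The *grid* of $\alpha$ in $u$ is the sequence
$$G(u,\alpha)=\big((\alpha_a^X,\alpha_b^Y,\alpha_c^Z)\big)_{a,b,c\in[T]}.$$
It includes all the points $\alpha_a|u$.

**Encoding.** Fix an injection $\Sigma\to F^d$ and a subset $I\subseteq F$ of size $d$. Since $d^d\ge d\ell$, we can reserve $d$ separate points of $I^d$ for each position $i\in[\ell]$. By interpolation, a string is encoded by a polynomial $f$ whose values at these points encode its symbols.

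We introduce two kinds of *records*, whose contents are sequences over $F$:

- a record $u$ for each two-dimensional face, whose intended content is the $d^2$ coefficients of $f|_u$;
- a record $(u,\alpha)$ for each face of dimension at least three and each walk, whose intended content is the $T^3$ values of $f$ on $G(u,\alpha)$.

For $r\in E$, put $h_r(c_1,\dots,c_j)=\sum_{a=1}^j c_ar^{j-a}$. There is a block $(\rho,j,r)$ for every record $\rho$, positive prefix length $j$, and $r\in E$. Its intended symbol is $h_r$ applied to the first $j$ entries of the intended content of $\rho$. The alphabet is $\Gamma=\Sigma\cup E\cup\bigcup_{j\le T}F^j$.

**The local systems.** A seed consists of two walks $\alpha,\beta$ and two elements $r,r'\in E$, all independent and uniform. A sequence $c$ of the appropriate length *passes at $\rho$* if, for every prefix length $j$,
$$h_r(c_1,\dots,c_j)\in S_{(\rho,j,r)}\qquad\text{and}\qquad h_{r'}(c_1,\dots,c_j)\in S_{(\rho,j,r')}.$$

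Given the seed and a position $i$, build a ternary tree whose nodes are pairs $(K,P)$, with $K\subseteq[d]$ and $P\subseteq F^d$. At the root, $K=[d]$, and $P$ consists of $\alpha_1,\dots,\alpha_T$ and the points reserved for $i$. Nodes with $|K|=2$ are leaves.

At any other node, let $P^+$ contain all points obtainable from a point of $P$ as follows: independently on each of $X,Y,Z$, either keep the coordinates or overwrite them with those of a point of $\alpha$ or $\beta$. The children are
$$(K\setminus X,P^+),\qquad(K\setminus Y,P^+),\qquad(K\setminus Z,P^+).$$

The system has a variable $w(p)\in F$ for every point occurring in the tree. For each node $(K,P)$ and each $K$-face $u$ meeting $P$, it requires the following:

- At a leaf, some polynomial on $u$ agrees with $w$ on $u\cap P$, and its coefficients pass at the record $u$. These coefficients are additional variables.
- At an internal node, the values of $w$ on $G(u,\alpha)$ pass at $(u,\alpha)$, and those on $G(u,\beta)$ pass at $(u,\beta)$. Both grids lie in $P^+$.

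The name must equal $(w(\alpha_1),\dots,w(\alpha_T))$. The value must be an element of $\Sigma$ encoded by $w$ at the points reserved for $i$.

**Size and completeness.** Each step down the tree multiplies $|K|$ by at most $4/5$ and $|P|$ by at most $(2T+1)^3$. The depth is $O(\log d)$, so there are $d^{O(\log d)}$ points and requirements. With auxiliary variables, each polynomial evaluation, hash computation or formation of a tuple takes $d^{O(1)}$ ternary table constraints. Hence the system has size
$$d^{O(\log d)}=2^{O((\log\log\ell)^2)}.$$
For large $L$ this is at most $N$. The scheme is explicit, and the intended symbols, together with $w=f$, establish completeness.

It remains to prove binding. Fix $i$ and an $L$-bounded assignment $S$, and recall that $L\le N$.

### B.2 Each record has few possible contents

**Lemma 11.** *There are sets $\mathcal L_\rho$, depending only on $S$ and of size at most $N^6$, with the following property. For all $\alpha,\beta$, with probability at least $1-2N^{-2}$ over $r,r'$, every sequence that passes at a record $\rho$ used by the system belongs to $\mathcal L_\rho$.*

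*Proof.* Fix $\rho$. Let $U_0$ consist of the empty sequence. For $j\ge1$, put
$$U_j=\{c\in F^j:\Pr_r[h_r(c)\in S_{(\rho,j,r)}]\ge N^{-4}\}.$$
Distinct sequences of length $j\le N$ collide with probability at most $j/|E|\le N^{-17}$. Lemma 10 gives $|U_j|<2N^5\le N^6$. Let $\mathcal L_\rho$ be $U_j$ for the full length $j$ of the record.

For each $j\ge1$, consider the at most $N^7$ sequences in $U_{j-1}\times F$. Except with probability $N^{14}N^{-17}=N^{-3}$, the function $h_r$ is injective on them. In that case at most $N$ of them are mapped into $S_{(\rho,j,r)}$. Each of these that lies outside $U_j$ also passes the check for $r'$ with probability less than $N^{-4}$.

Thus, except with probability $2N^{-3}$, every member of $U_{j-1}\times F$ passing both checks at length $j$ lies in $U_j$. The system uses at most $N$ pairs $(\rho,j)$, and these do not depend on $r,r'$. A union bound and induction on $j$ finish the proof. ∎

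### B.3 Each face has few possible polynomials

For a two-dimensional face $u$, let $V_u$ be the set of polynomials whose coefficient sequences lie in $\mathcal L_u$. For a face of higher dimension, let $V_u$ contain the polynomials $g$ on $u$ such that
$$\Pr_\alpha\big[g(G(u,\alpha))\in\mathcal L_{(u,\alpha)}\big]\ge N^{-10}.$$
For faces of dimension less than two, put $V_u=\emptyset$.

Distinct polynomials agree on the grid with probability at most $N^{-40}$, so Lemma 10 gives $|V_u|<2N^{16}$. Let $\overline V_u$ consist of the restrictions to $u$ of members of $V_{u'}$, over all faces $u'\supseteq u$. Then $|\overline V_u|\le2^{d+1}N^{16}\le N^{17}$. None of these sets depends on the seed.

By a union bound over faces and pairs of polynomials, the following event fails with probability at most $N^{35}N^{-40}=N^{-5}$.

> **(G1)** For every face $u$, distinct members of $\overline V_u$ differ at some point $\alpha_a|u$.

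Fix $\alpha$ satisfying (G1), a face $u$ of dimension at least three, and $\eta\in\mathcal L_{(u,\alpha)}$. Write $u[x]$, $u[y]$ and $u[z]$ for the subfaces obtained by fixing the indicated part.

Call $\eta$ *anchored* if, for every $c\in[T]$, some $e_c\in V_{u[\alpha_c^Z]}$ agrees with $\eta$ at the grid points in $u[\alpha_c^Z]$. Each $e_c$ is unique by (G1). For anchored $\eta$, define:

- $A_\eta$, the set of $x\in F^X$ for which some $g_x\in V_{u[x]}$ agrees with every $e_c$ on the intersection of their faces;
- $B_\eta$, the set of $y\in F^Y$ for which some $g'_y\in V_{u[y]}$ has the same property.

These conditions determine $g_x$ at the points $\alpha_c|u[x]$, so $g_x$ is unique by (G1). The same holds for $g'_y$.

**Lemma 12.** *If $A_\eta$ and $B_\eta$ both have density greater than $\theta$, there is a unique polynomial $f_\eta$ on $u$ that restricts to $g_x$ for every $x\in A_\eta$.*

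*Proof.* Let $x\in A_\eta$ and $y\in B_\eta$. At $(x,y,\alpha_c^Z)$, both $g_x$ and $g'_y$ equal $e_c$. By (G1), applied to $u[x]\cap u[y]$, they agree on that entire face.

No nonzero polynomial on $F^X$ vanishes on $A_\eta$. This gives uniqueness. It also gives a subset $A_0\subseteq A_\eta$ such that evaluation on $A_0$ is a bijection from the polynomials on $F^X$ to $F^{A_0}$. Let $(\chi_a)_{a\in A_0}$ be the associated Lagrange basis, and set
$$f_\eta(x,y,z)=\sum_{a\in A_0}\chi_a(x)\,g_a(y,z).$$

For $y\in B_\eta$ and any $z$, the polynomials $f_\eta(\cdot,y,z)$ and $g'_y(\cdot,z)$ agree on $A_0$, and hence everywhere. Consequently, for $x\in A_\eta$ and any $z$, the polynomials $f_\eta(x,\cdot,z)$ and $g_x(\cdot,z)$ agree on $B_\eta$. This set has density greater than $\theta$, so they too are equal. ∎

We now use the second walk.

> **(G2)** For every face $u$ of dimension at least three and every anchored $\eta\in\mathcal L_{(u,\alpha)}$:
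>
> (a) If $\beta_a^X\in A_\eta$ and $\beta_a^Y\in B_\eta$ for all $a$, then both sets have density greater than $\theta$.
>
> (b) If both sets have density greater than $\theta$ and $f_\eta(G(u,\beta))\in\mathcal L_{(u,\beta)}$, then $f_\eta\in V_u$.

The objects $A_\eta,B_\eta,f_\eta$ do not depend on $\beta$. Fix a pair $(u,\eta)$. If one of the sets has density at most $\theta$, only (a) can fail, and (1) bounds its failure probability by $N^{-40}$. Otherwise only (b) can fail, with probability less than $N^{-10}$ by the definition of $V_u$. There are at most $2N^7$ pairs, so (G2) fails with probability at most $2N^{-3}$.

### B.4 Binding

Assume (G1), (G2) and the conclusion of Lemma 11. Their total failure probability is at most
$$N^{-5}+2N^{-3}+2N^{-2}\le1/L.$$

**Lemma 13.** *Let $w$ be a solution of the system. For every node $(K,P)$ and every $K$-face $u$ meeting $P$, some member of $V_u$ agrees with $w$ on $u\cap P$.*

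*Proof.* At a leaf this follows from Lemma 11. Consider an internal node, and assume the claim for its children. By Lemma 11, the sequence $\eta=w(G(u,\alpha))$ belongs to $\mathcal L_{(u,\alpha)}$.

Each face $u[\alpha_c^Z]$ meets $P^+$. By induction, some $e_c\in V_{u[\alpha_c^Z]}$ agrees with $w$ on its intersection with $P^+$. Thus $\eta$ is anchored, with these polynomials.

Take any $(x,y,z)\in u\cap P^+$. By induction, some $g\in V_{u[x]}$ agrees with $w$ on $u[x]\cap P^+$. All the points $(x,\alpha_b^Y,\alpha_c^Z)$ lie in $P^+$, so $g$ and $e_c$ agree at them. By (G1), they agree throughout $u[x]\cap u[\alpha_c^Z]$. Hence $x\in A_\eta$ and $g=g_x$. Symmetrically, $y\in B_\eta$.

This applies in particular to the points of $G(u,\beta)$. By (G2)(a) and Lemma 12, the polynomial $f_\eta$ exists. It agrees with $w$ on $u\cap P^+$, because the polynomials $g_x$ do. Therefore
$$f_\eta(G(u,\beta))=w(G(u,\beta))\in\mathcal L_{(u,\beta)},$$
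again by Lemma 11. Now (G2)(b) gives $f_\eta\in V_u$. ∎

Apply Lemma 13 at the root to two solutions with the same name. The resulting members of $V_{F^d}$ agree at $\alpha_1,\dots,\alpha_T$, so they are equal by (G1). The two solutions then agree at the points reserved for $i$ and have the same value. This proves Proposition 5. ∎

## Appendix C. Proof of Proposition 6

**The construction.** Let $Q=\{0,1\}^\ell$ and $h=2^\ell$. Let $q$ be the least power of two such that
$$q\ge h\qquad\text{and}\qquad q^{h/4}\ge L^3|\Sigma|^2.$$
The hypothesis says that $h^h\le L$, so $q^h=L^{O(1)}$. A Reed–Solomon code of length $h$ and dimension $h/4$ gives an injection $c:\Sigma\to\mathbb F_q^Q$ whose distinct codewords agree in fewer than $h/4$ coordinates.

The alphabet is $\Sigma\cup\mathbb F_q^Q$, and the blocks are the vectors $x\in\mathbb F_q^Q$. For a string $(s_1,\dots,s_\ell)$, the intended symbol of block $x$ is the vector $\mu(x)$ given by
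$$\mu(x)_a=\sum_{j=1}^{\ell}c(s_j)_a\,x_{a\oplus e_j}\qquad(a\in Q),$$
where $a\oplus e_j$ is $a$ with its $j$-th bit flipped.

A seed is a pair $x,z$ of independent uniform vectors. Let $x^{(i)}$ agree with $x$ on $\{a:a_i=0\}$ and with $z$ on $\{a:a_i=1\}$. The system for position $i$ has a name $\nu$, a value $s$ and one further variable $w$. Its list constraint is $w\in S_{x^{(i)}}$. Its table constraint requires $s\in\Sigma$, $\nu,w\in\mathbb F_q^Q$, and
$$\nu_a-w_a=c(s)_a\,(x_{a\oplus e_i}-z_{a\oplus e_i})\qquad\text{whenever }a_i=0.\tag{2}$$
This scheme is explicit.

**Completeness.** Take $\nu=\mu(x)$ and $w=\mu(x^{(i)})$. If $a_i=0$ and $j\ne i$, then $x$ and $x^{(i)}$ agree at $a\oplus e_j$. Only the term $j=i$ survives in $\nu_a-w_a$, which gives (2) with $s=s_i$.

**Binding.** Condition on $x^{(i)}$. This fixes the list $S_{x^{(i)}}$ and the entries of $z$ appearing in (2). The entries of $x$ appearing in (2) remain independent and uniform.

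Two solutions $(\nu,s,w)$ and $(\nu,s',w')$ with $s\ne s'$ would give
$$w'_a-w_a=\big(c(s)_a-c(s')_a\big)(x_{a\oplus e_i}-z_{a\oplus e_i})\qquad\text{whenever }a_i=0.$$
More than $h/4$ of these $h/2$ equations have a nonzero coefficient, and each determines a different entry of $x$. For fixed $s,s',w,w'$, they hold with probability at most $q^{-h/4}$. There are at most $|\Sigma|^2L^2$ choices, so binding fails with probability at most $1/L$. ∎

## Appendix D. Proof of Proposition 7

**Four schemes.** Put $L=m^6$, $\Sigma_0=\{0,1\}$ and $\ell_0=m$. For $j=1,2,3$, let $\mathcal S_j$ be the scheme of Proposition 5 for $\Sigma_{j-1}^{\ell_{j-1}}$. Denote its alphabet by $\Sigma_j$ and its size by $\ell_j$, adding unused variables if necessary to ensure $\ell_j\ge16$. Then
$$\log\ell_1=O((\log\log m)^2),\qquad\log\ell_2=O((\log\log\log m)^2),$$
$$\log\ell_3=O((\log\log\log\log m)^2).$$

Thus $\ell_3=(\log\log m)^{o(1)}$, and $\ell_32^{\ell_3}\le\log L$ for large $m$. Let $\mathcal S_4$ be the scheme of Proposition 6 for $\Sigma_3^{\ell_3}$, with alphabet $\Sigma_4$ and size $\ell_4=3$. All four schemes can be constructed in time $m^{O(1)}$.

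**Slots.** A *slot of level $j$*, for $0\le j\le4$, is a sequence
$$\sigma=(\omega_1,i_1,\dots,\omega_j,i_j),$$
where $\omega_a$ is a seed of $\mathcal S_a$ and $i_a\in[\ell_{a-1}]$. Each slot of level $j<4$ owns a separate copy of the blocks of $\mathcal S_{j+1}$.

Every slot also carries a local system $\Pi_\sigma$ of size $\ell_j$ over $\Sigma_j$. The empty slot carries $\varphi$, with its clauses as table constraints. A slot of level $j\ge1$ carries the system $\Pi_{\omega_j,i_j}$ of $\mathcal S_j$, whose list constraints refer to the blocks owned by its parent.

Let $\Omega$ be the set of tuples $\omega=(\omega_1,\dots,\omega_4)$. A slot is *along $\omega$* if its seeds form a prefix of $\omega$. A block is *used by $\omega$* if it occurs in a list constraint of such a slot. The numbers of slots along $\omega$ and of blocks used by $\omega$ are both $O(\ell_0\ell_1\ell_2\ell_3)=m^{1+o(1)}$, and hence at most $m^2$.

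**Variables and weights.** Discard blocks that are never used. For every remaining block $B$ and every symbol $a$ of its alphabet, create a Boolean variable $v_{B,a}$. Its weight is the number of tuples $\omega$ that use $B$. A set of variables corresponds to a list assignment $S$, and its weight is
$$\sum_{\omega\in\Omega}\ \sum_{B\text{ used by }\omega}|S_B|.\tag{3}$$
Put $W=m^2|\Omega|$.

**The formulas.** Let $C$ be a constraint and $\mathbf a$ an assignment to its variables. If $C$ is a table constraint, let $[C,\mathbf a]$ be its truth value. If $C$ is a list constraint on $B$ and $\mathbf a$ assigns the symbol $a$, let $[C,\mathbf a]=v_{B,a}$.

Fix $\omega$. For each nonempty slot $\sigma$ along $\omega$, we define a formula $\Psi(\sigma;\nu,s)$, intended to say that $\Pi_\sigma$ has a solution with name $\nu$ and value $s$.

At level four, it is the disjunction of $v_{B,w}$ over all $w$ for which $(\nu,s,w)$ satisfies the table constraint, where $B$ is the block in the list constraint. At level $j<4$, put
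$$\Psi(\sigma;\nu,s)=\bigvee_{\nu'\in\Sigma_{j+1}}\ \bigwedge_C\ \bigvee_{\mathbf a}\Big([C,\mathbf a]\wedge\bigwedge_{i\in\mathrm{var}(C)}\Psi\big((\sigma,\omega_{j+1},i);\nu',a_i\big)\Big).\tag{4}$$
Here $C$ ranges over the constraints of $\Pi_\sigma$ and two additional table constraints fixing its name to $\nu$ and its value to $s$. The tuple $\mathbf a$ ranges over $\Sigma_j^{\mathrm{var}(C)}$.

Let $\Phi_\omega$ be the right side of (4) for the empty slot, without the two additional constraints. It has constant depth and polynomial fan-in, so it has polynomial size.

**Satisfiable inputs.** Starting from a satisfying assignment of $\varphi$, we choose a solution for every slot, level by level. Given the solution for a slot $\sigma$ of level $j<4$, apply completeness of $\mathcal S_{j+1}$ to it. This gives a $1$-bounded assignment to the blocks owned by $\sigma$. For each seed $\omega_{j+1}$, it also gives solutions for the children $(\sigma,\omega_{j+1},i)$, with a common name and with values equal to the entries of the solution for $\sigma$.

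These names and entries supply the choices needed in (4), so every $\Phi_\omega$ is true. By (3), the total weight is at most $W$.

**Unsatisfiable inputs.** Let $S$ have weight at most $m^3W=L|\Omega|/m$. By (3), at most a $1/m$ fraction of the tuples $\omega$ use a block with $|S_B|>L$. Empty all such lists, obtaining an $L$-bounded assignment $S'$. For the other tuples, $\Phi_\omega$ has the same value under $S$ and $S'$.

Choose $\omega$ uniformly. The blocks owned by a slot of level $j$ are determined before $\omega_{j+1}$ is drawn, so binding applies to their lists. Take a union bound over the at most $m^2$ slots along $\omega$. Except with probability $m^2/L\le1/m$, no nonempty slot along $\omega$ has two solutions under $S'$ with the same name and different values.

For such an $\omega$, we claim that if $\Psi(\sigma;\nu,s)$ is true under $S'$, then $\Pi_\sigma$ has a solution with name $\nu$ and value $s$. This is immediate at level four. At a lower level, fix choices of $\nu'$ and of the tuples $\mathbf a$ that make (4) true. By induction, each chosen $a_i$ is the value of a solution with name $\nu'$ for the slot $(\sigma,\omega_{j+1},i)$. Binding forces all constraints containing variable $i$ to use the same $a_i$. The tuples therefore combine into a solution, proving the claim.

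At the empty slot, the same argument would yield a satisfying assignment of $\varphi$. So $\Phi_\omega$ is false under $S'$. It follows that $S$ satisfies $\Phi_\omega$ for at most a $2/m$ fraction of $\omega$. ∎

## Appendix E. Proof of Proposition 8

Write $p(v)$ for the weight of variable $v$. Choose $R=m^{O(1)}$ bounding the number of variable occurrences in each $\Phi_\omega$, and an integer constant $c$ with $R\le m^{c-2}$. Put
$$g=\lceil\log(mR)\rceil,\qquad n_v=R\,p(v),\qquad P=\max_v n_v,\qquad k=cgRW.$$

**Read-once formulas.** For every variable $v$, row $j\in[c]$ and residue $a\in\mathbb Z_{n_v}$, create a *bundle* $(v,j,a)$ of $g$ fresh features.

Give the variable occurrences of $\Phi_\omega$ distinct numbers in $\{0,\dots,R-1\}$. For a shift vector $\tau\in\{0,\dots,P-1\}^c$, define $\Phi_{\omega,\tau}$ as follows. Replace occurrence $e$, of a variable $v$, by the conjunction of all features in the bundles
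$$\big(v,\ j,\ (e+\tau_j)\bmod n_v\big),\qquad j\in[c].$$
Since $n_v\ge R$, distinct occurrences use distinct bundles. Thus $\Phi_{\omega,\tau}$ is read-once.

A read-once formula has an FBDD of linear size. For a conjunction, redirect the accepting edges of the first diagram to the root of the second. For a disjunction, redirect the rejecting edges.

**The diagram.** The diagram $\mathcal M$ proceeds in three steps, using disjoint sets of features.

1. It tests $2mk$ features and accepts if all equal $1$.
2. Otherwise, it computes $b=\lceil\log(|\Omega|P^c)\rceil$ bits, each the parity of its own group of $mk+1$ features. The resulting integer, modulo $|\Omega|P^c$, selects a pair $(\omega,\tau)$.
3. It evaluates $\Phi_{\omega,\tau}$.

Step 2 is a binary tree of parity diagrams, of total size $O(2^bmk)$. Hence $\mathcal M$ is an FBDD constructible in polynomial time. Step 1 ensures that $\mathcal M(1^n)=1$.

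**Satisfiable inputs.** Take a set of variables of weight at most $W$ satisfying every $\Phi_\omega$, and fix all features in their bundles to $1$. This fixes at most $cgRW=k$ features. Every $\Phi_{\omega,\tau}$ is then true on every completion, so we have a sufficient reason for $1^n$.

**Unsatisfiable inputs.** Let $\|\mathbf y\|\le mk$. Call a bundle *touched* if $\mathbf y$ defines one of its features. Call $v$ *heavy* if at least $cn_v/m$ of its bundles are touched, and *light* otherwise. If $H$ is the set of heavy variables, then
$$\frac{cR}{m}\sum_{v\in H}p(v)\le mk.$$
Its weight is therefore at most $m^2gW\le m^3W$.

First draw $(\omega,\tau)$ uniformly, and independently complete the bundle features uniformly. Consider three events.

- *The set $H$ satisfies $\Phi_\omega$.* By Proposition 7, this has probability at most $2/m$.

- *Some occurrence of a light variable has all $c$ of its bundles touched.* Since $P\ge n_v$, each residue modulo $n_v$ is selected with probability at most $2/n_v$. For light $v$, the bundle selected in a given row is thus touched with probability at most $2c/m$. The shifts are independent, so the event has probability at most
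$$R(2c/m)^c\le(2c)^c/m^2\le1/m.$$

- *Some occurrence with an untouched bundle evaluates to true.* An untouched bundle consists entirely of ones with probability $2^{-g}$. This event therefore has probability at most $R2^{-g}\le1/m$.

If none of these events occurs, only occurrences of heavy variables can be true, and monotonicity makes $\Phi_{\omega,\tau}$ false. So the formula is true with probability at most $4/m$.

Now consider a uniform completion of $\mathbf y$. Every parity group contains an undefined feature. The $b$ selector bits are therefore uniform, mutually independent and independent of the bundles. They select each pair $(\omega,\tau)$ with probability at most $2/(|\Omega|P^c)$, so Step 3 accepts with probability at most $8/m$.

Finally, at least $mk$ of the features in Step 1 are undefined. That step accepts with probability at most $2^{-mk}\le1/m$. Hence $\mathrm{acc}(\mathbf y)\le9/m$. ∎
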